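# Random linear under-determined systems with block-sparse solutions – exact large deviations beyond Gaussian matrices, and finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian matrices, Stojnic gave upper bounds on the exponential rates at which $\ell_2/\ell_1$-optimization fails above its phase transition and succeeds below it. We determine the exact rate of success for i.i.d. entries of any centered law with finite variance, under a regularity assumption on the block directions. The rate is given by a variational formula and is not universal. It is never below the Gaussian rate and equals it near the transition, but it can be strictly larger farther away, already for $\pm1$ matrices. For Gaussian matrices we also compute the probability of success exactly in finite dimensions, and we determine both tails up to a factor $1+O(1/n)$.

**Index Terms: Linear systems of equations; block-sparse solutions; $\ell_2/\ell_1$-optimization; large deviations; universality.**

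## 1 Introduction

We first fix the objects of study. Let $A$ be a real $M\times N$ matrix with $M<N=dn$. A vector $\mathbf x\in\mathbb R^N$ is split into blocks $X_1,\dots,X_n\in\mathbb R^d$, and $A$ into column blocks $A_1,\dots,A_n$. Let $\tilde{\mathbf x}$ have $k$ nonzero blocks, and put $K=dk$. To recover $\tilde{\mathbf x}$ from $A\tilde{\mathbf x}$ one solves

$$\min\ \sum_{i=1}^n|X_i|\quad\text{subject to}\quad A\mathbf x=A\tilde{\mathbf x},\tag{1}$$

where $|\cdot|$ is the Euclidean norm (see [22]). For $d=1$ this is $\ell_1$-optimization.

Let the first $n-k$ blocks of $\tilde{\mathbf x}$ vanish, and let the others have unit directions $u_i$. With $B$ the unit ball of $\mathbb R^d$, put $S_i=B$ for $i\le n-k$ and $S_i=\{u_i\}$ otherwise. Then $S=\prod_iS_i$ is the subdifferential of the objective at $\tilde{\mathbf x}$. Its polar cone is

$$\mathcal C=\Big\{\mathbf w:\ \sum_{i>n-k}u_i^TW_i+\sum_{i\le n-k}|W_i|\le0\Big\}.$$

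Success means the null-space condition of [21, Theorem 2]:

$$P_{cor}=P(\ker A\cap\mathcal C=\{0\}),\qquad P_{err}=1-P_{cor}.$$

This condition implies that $\tilde{\mathbf x}$ is the unique solution of (1). The converse holds for $d=1$, and it holds almost surely if $A$ has a density.

We improve the large deviation theorems of [21] in two ways. Section 3 replaces the Gaussian upper bound on the exponent of $P_{cor}$ by an exact formula for general entries (Theorem 2), and compares that formula with the Gaussian one (Theorem 3). Section 4 returns to Gaussian matrices. It gives $P_{cor}$ exactly (Theorem 4) and both tails with their prefactors (Theorem 5). We begin with what is known.

## 2 Asymptotics

Let $d\ge1$ be fixed, $M/N\to\alpha$ and $k/n\to\beta$, with $0<\beta<\alpha<1$. The letter $g$ denotes a standard normal vector of the appropriate dimension. After the first analysis of (1) in [22], Stojnic [18, 19] located its weak phase transition for Gaussian matrices. In the form used in [1], the transition is at $\alpha_w$, where

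$$d\alpha_w=\min_{\lambda\ge0}\big(\beta(d+\lambda^2)+(1-\beta)E(|g|-\lambda)_+^2\big),\qquad g\in\mathbb R^d.\tag{2}$$

In [21] he then bounded the two tails. For real $t$ and a closed convex set $D$ we always write

$$z=e^t,\qquad a=z^{-2}-1,\qquad\varphi_t(D)=E\exp\big(-\tfrac a2\operatorname{dist}^2(g,D)\big).$$

Set

$$\ell(t,\lambda)=d\beta t+\tfrac\beta2(z^2-1)\lambda^2+(1-\beta)\log\varphi_t(\lambda B).$$

Let $L(t)$ be $\min_{\lambda\ge0}\ell(t,\lambda)$ for $t\ge0$ and $\max_{\lambda\ge0}\ell(t,\lambda)$ for $t\le0$. Finally, set

$$I_G=\min_t\,(L(t)-\alpha dt).\tag{3}$$

**Theorem 1** ([21, Theorems 4 and 6]). *Let $A$ have i.i.d. standard normal entries. If $\alpha>\alpha_w$, then $\limsup\frac1n\log P_{err}\le I_G$. If $\alpha<\alpha_w$, then $\limsup\frac1n\log P_{cor}\le I_G$.*

The variables in [21] are different, and we translate them at the end of Section 4. Our proofs do not use Theorem 1.

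For $d=1$ the Gaussian exponents are known exactly through polytope angles [7, 20]. For general cones, [1, 14] give concentration inequalities, and [10, 13] give limit theorems inside the transition window. For non-Gaussian matrices, [2, 15] prove that the location of such transitions is universal. These results do not determine the exponent of $P_{cor}$ for non-Gaussian matrices, even when $d=1$.

The closest precedent for our formula is in random matrix theory. Cook, Ducatez and Guionnet [6] obtain non-universal rates for the largest eigenvalue by splitting a vector into a localized and a spread-out part. We borrow that idea and apply it to the dual certificate of (1).

Besides the classical inequalities of Anderson, Prékopa and Brascamp–Lieb, we use the following facts. Here $G$ is a standard Gaussian $m\times N$ matrix, and the $\xi_l$ are independent copies of a centered variable $\xi$ of variance one.

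**(F1)** Let $\mathcal K\subset\mathbb R^N$ be a closed convex cone that is not a subspace, and let $v_0,\dots,v_N$ be the intrinsic volumes of its polar $\mathcal K^\circ$. Then $\sum_jv_jz^j=\varphi_t(\mathcal K)$ [14]. For $1\le m<N$, the events $\ker G\cap\mathcal K^\circ=\{0\}$ and $\operatorname{range}G^T\cap\mathcal K\ne\{0\}$ both have probability
$$2(v_{m-1}+v_{m-3}+\cdots)=1-2(v_{m+1}+v_{m+3}+\cdots)\ge v_0+\dots+v_{m-1};$$
see [1, Section 5]. By a theorem of Fu, Ma and Wang [9], the sequence $(v_j)$ is log-concave. It has no internal zeros.

**(F2)** (Gordon [11].) Let $f$ be continuous, and let $\gamma\in\mathbb R$, $g\in\mathbb R^m$, $h\in\mathbb R^N$ be standard normal and independent of each other and of $G$. With $\nu,\mathbf w$ ranging over unit vectors, $\min_\nu\max_{\mathbf w}(\nu^TG\mathbf w+\gamma-f(\mathbf w))$ stochastically dominates $\max_{\mathbf w}(h^T\mathbf w-f(\mathbf w))-|g|$.

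**(F3)** (Kolmogorov–Rogozin–Esseen [8].) For all $x\in\mathbb R$ and $r>0$,
$$P\Big(\Big|\sum_lc_l\xi_l-x\Big|\le r\Big)\le C_\xi\Big(\sum_l\min(c_l^2/r^2,1)\Big)^{-1/2}.$$

**(F4)** (Warren [24], Pollack–Roy [16].) For $p\ge j$, any $p$ polynomials of degree at most two in $j$ real variables have at most $(Cp/j)^j$ sign patterns. The constant $C$ is absolute.

## 3 Large deviations

In this section the entries of $A$ are independent copies of $\xi$, where $E\xi=0$ and $E\xi^2=1$. Rotation invariance is lost, so the directions $u_i$ matter.

**Assumption D.** The empirical law of the $u_i$ converges weakly to a law $\varpi$. Moreover, either $\xi$ has no atoms, or $\varpi$ has finite support and all $u_i$ lie in that support.

For $c\in\mathbb R^j$ let $b=\sum_{l\le j}c_l\boldsymbol\xi_l$, where the $\boldsymbol\xi_l\in\mathbb R^d$ are independent and have i.i.d. entries distributed as $\xi$. For $t\le0$ and $\lambda>0$ set

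$$w_0=E\varphi_t(\lambda B-b),\qquad w_u=E\varphi_t(\{\lambda u-b\})=z^dEe^{-(1-z^2)|b-\lambda u|^2/2},$$

$$F(t,\lambda,c)=(1-\beta)\log w_0+\beta\int\log w_u\,d\varpi(u)-\alpha dt.$$

We will show that the exponent of $P_{cor}$ is

$$I_\xi=\sup_{j\ge1,\ c\in\mathbb R^j,\ \lambda>0}\ \min_{t\le0}F(t,\lambda,c).\tag{4}$$

The vector $b$ represents the contribution of a few exceptional rows to a dual certificate. The choice $c=0$ gives the Gaussian objective $\ell(t,\lambda)-\alpha dt$.

For fixed $(\lambda,c)$ we have $F(0,\lambda,c)=0$ and $F\ge(\alpha-\beta)d|t|-C$, with $C$ locally bounded in $(\lambda,c)$. Hence the minimum in (4) is attained and continuous in $(\lambda,c)$, and $-\infty<I_\xi\le0$.

### 3.1 Gaussian estimates

**Lemma 1.** *Let $D\subset\mathbb R^N$ be nonempty, compact and convex, where $N$ is arbitrary.*

*(a) For $t'<t<0$ there is $C=C(t,t')$ such that, for all $x\ge0$,*
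$$P\Big(\min_{|\nu|=1}\operatorname{dist}(G^T\nu,D)\le x\Big)\le Ce^{Cx^2-mt'}\varphi_t(D).$$

*(b) If $m<N$, then $P(\exists\nu:G^T\nu\in D)\ge\frac1{N+1}\inf_{t\le0}e^{-(m-1)t}\varphi_t(D)$.*

*(c) Let $\ell_D(t,r)=\log\varphi_t(rD)$, $t_0<0$, $a_0=e^{-2t_0}-1$ and $s=e^{t-t_0}$. Then*
$$\ell_D(t,1)\ge\ell_D(t_0,1)+(t-t_0)\,\partial_t\ell_D(t_0,1)-\frac{s-1-\log s}{a_0}\,\partial_r\ell_D(t_0,1).$$

*Proof.* (a) Let $f$ be the support function of $D$. The function $\Theta(h)=\max_{|\mathbf w|=1}(h^T\mathbf w-f(\mathbf w))$ is convex, and its positive part is $\operatorname{dist}(h,D)$. Thus $y\mapsto\log P(\Theta(h)\le y)$ is concave. By Markov's inequality it lies below the parabola $\log\varphi_t(D)+ay^2/2$. A line separates the two, so for some $s\ge0$ and all $y$,
$$P(\Theta(h)\le y)\le\varphi_t(D)\,e^{sy-s^2/(2a)}.$$
By (F2), the probability in (a) is at most $P(\Theta(h)\le|g|+x-s)/P(\gamma\le-s)$. Put $z'=e^{t'}$. We have
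$$P(\gamma\le-s)\ge\frac{e^{-s^2/2}}{\sqrt{2\pi}(1+s)},\qquad Ee^{s|g|}\le e^{\frac{s^2}{2(1-z'^2)}}Ee^{(1-z'^2)|g|^2/2}=e^{\frac{s^2}{2(1-z'^2)}-mt'}.$$
Since $1+1/a=1/(1-z^2)$, the probability is at most
$$\sqrt{2\pi}(1+s)\exp\Big(sx-\frac{s^2}{2(1-z^2)}+\frac{s^2}{2(1-z'^2)}\Big)e^{-mt'}\varphi_t(D).$$
The coefficient of $s^2$ is negative, so maximizing over $s$ proves (a).

(b) We may assume $0\notin D$. Apply (F1) to the cone $\mathcal K$ generated by $D$, and note that $\varphi_t(\mathcal K)\ge\varphi_t(D)$ for $t\le0$. If $(v_j)$ has a mode at or below $m-1$, the probability is at least $1/(N+1)$. If $m-1$ lies below the support, the infimum is zero. Otherwise log-concavity gives $z\le1$ for which $m-1$ is a mode of $(v_jz^j)$, and then $(N+1)v_{m-1}z^{m-1}\ge\varphi_t(\mathcal K)$.

(c) Write $h=y+p$, where $y$ is the projection of $h$ onto $D$. Then $\varphi_t(D)$ is a constant multiple of
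$$\int\exp\big(-|y|^2/2-y^Tp-|p|^2/(2z^2)\big)\,dh.$$
The map $y+p\mapsto y+sp$ is a bi-Lipschitz bijection that preserves $y$. The matrix $\nabla p$ is almost everywhere symmetric with spectrum in $[0,1]$, so the Jacobian is at least $s^{\operatorname{div}p}$. Let $\langle\cdot\rangle$ be the average under the normalized integrand at $t_0$. Substitution and Jensen's inequality give
$$\ell_D(t,1)-\ell_D(t_0,1)\ge(1-s)\langle y^Tp\rangle+\langle\operatorname{div}p\rangle\log s.$$
Integration by parts gives $\langle\operatorname{div}p\rangle=\langle y^Tp\rangle+e^{-2t_0}\langle|p|^2\rangle$. Finally, at $(t_0,1)$ we have $\partial_t\ell_D=e^{-2t_0}\langle|p|^2\rangle$ and $\partial_r\ell_D=a_0\langle y^Tp\rangle$. ∎

### 3.2 Estimates for general entries

In this subsection $A$ is $m\times N$ with $m\le N$, and $n$ is large. The first lemma replaces a bound on the operator norm, which finite variance does not provide.

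**Lemma 2.** *For all $\eta,H>0$ there is $R$ such that, with probability at least $1-e^{-Hn}$, every unit $\mathbf w$ satisfies $\sum_l\min(1,|(A\mathbf w)_l|/R)\le\eta n$. The same holds for $A^T$.*

*Proof.* Let $Z$ be the supremum of the sum. Symmetrization and contraction give $EZ\le3N/R$. As a supremum of sums of $[0,1]$-valued functions of independent rows, $Z$ is self-bounding. Hence $Ee^{sZ}\le\exp((e^s-1)EZ)$ [3, Theorem 6.12]. Take $s=(H+1)/\eta$ and then $R$ large. ∎

Next we use Lindeberg's method with a smoothed minimum, as in [4, 15], but we track relative errors. Let $\mathcal V\subset[-\Lambda/\sqrt n,\Lambda/\sqrt n]^m$ be nonempty and compact. For sets $D_i\subset\mathbb R^d$ put
$$\Delta(A)=\min_{\nu\in\mathcal V}\frac1n\sum_i\min\big(1,\operatorname{dist}(A_i^T\nu,D_i)\big),$$
with $\operatorname{dist}(\cdot,\emptyset)=\infty$.

**Lemma 3.** *For fixed $\Lambda,\epsilon,H$, and uniformly in $m$, $\mathcal V$ and the $D_i$,*
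$$P(\Delta(A)\le\epsilon)\le e^{o(n)}P(\Delta(G)\le2\epsilon)+e^{-Hn}.$$
*The same holds with $A$ and $G$ exchanged.*

*Proof.* By Lemma 2, replacing $\mathcal V$ by a net $\mathcal N\subset\mathcal V$ of size $e^{O(n)}$ raises $\Delta(A)$ by at most $\epsilon/8$, outside an event of probability $e^{-(H+1)n}$. Mollify the summands to $[0,1]$-valued functions $f_i$, with error at most $\epsilon/8$ and three uniformly bounded derivatives. For a large constant $\theta$,
$$\tilde\Delta=-\frac1{\theta n}\log\sum_{\nu\in\mathcal N}\exp\Big(-\theta\sum_if_i(A_i^T\nu)\Big)$$
is within $\epsilon/4$ of the minimum over $\mathcal N$. Let $\chi\ge0$ be smooth, equal to $0$ below $3\epsilon/2$ and to $H+1$ above $7\epsilon/4$. Put $\Xi=e^{-n\chi(\tilde\Delta)}$. It suffices to show that $E\Xi(A)=e^{o(n)}E\Xi(G)$.

View $\Xi$ as a function of one entry $x$. The function $n\tilde\Delta$ has oscillation at most one, and its $p$-th derivative is $O(n^{-p/2})$ for $p=1,2,3$. Hence $|\Xi^{(p)}(x)|\le Cn^{-p/2}\Xi(0)$ for all $x$. Taylor's formula gives
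$$E\Xi(\xi)=\Xi(0)+\tfrac12\Xi''(0)+\Xi(0)\,O\big(E\min(\xi^2n^{-1},|\xi|^3n^{-3/2})\big).$$
The last expectation is $o(1/n)$. So replacing one entry by a normal variable changes $E\Xi$ by a factor $1+o(1/n)$. There are at most $N^2$ entries. ∎

The exceptional rows may carry coefficients of very different sizes, and no bounded net captures these. We handle them with a multiplicative form of the ghost-sample argument of [23].

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent, and let the functions $f_{\omega,i}$ take values in $(0,2]$. Suppose that for any points $y_{i,p}$, $p\le P_0$, the array $(f_{\omega,i}(y_{i,p}))_{i,p}$ takes at most $\Pi$ values as $\omega$ varies. Then*
$$E\sup_\omega\prod_i\frac{f_{\omega,i}(Y_i)}{Ef_{\omega,i}(Y_i)+2/P_0}\le\Pi.$$

*Proof.* Add $P_0-1$ independent copies of each $Y_i$. Let $\bar f_{\omega,i}$ be the average of $f_{\omega,i}$ over the resulting pool of $P_0$ points. Jensen's inequality in the added copies bounds the left side by $E\sup_\omega\prod_if_{\omega,i}(Y_i)/\bar f_{\omega,i}$. Given the pools, the $Y_i$ are independent uniform picks from them. Each of the at most $\Pi$ distinct products then has mean one. ∎

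The variables $(\sum_lc_l\xi_l)^2$ with $|c|=1$ are uniformly integrable. Indeed, $\xi$ splits into a bounded centered part and a part of small variance. Since these variables have mean one, there is $p_0>0$ such that

$$P\Big(\Big|\sum_lc_l\xi_l\Big|\ge p_0|c|\Big)\ge p_0\quad\text{for all }c.\tag{5}$$

The last lemma uses the compressible/incompressible division of [17]. Let $\mathbf w_{\rm off}$ consist of the first $n-k$ blocks of $\mathbf w$.

**Lemma 5.** *Fix $\eta>0$.*

*(a) If $m\ge\eta n$, there is $\sigma>0$ such that, with probability tending to one, no unit $\mathbf w\in\ker A$ has $\|\mathbf w\|_1\le\sigma\sqrt n$.*

*(b) If $m\ge K+\eta n$, then for all $\sigma,H>0$ there is $\epsilon>0$ such that, with probability at least $1-e^{-Hn}$, no unit $\mathbf w\in\ker A$ has both $\|\mathbf w\|_1\ge\sigma\sqrt n$ and $\|\mathbf w_{\rm off}\|_1\le\epsilon\sqrt n$.*

*Proof.* A vector with $\|\mathbf w\|_1\le\sigma\sqrt n$ is within $r$ of its $\lceil\sigma^2n/r^2\rceil$ largest coordinates. So, for fixed $r$, such vectors in the unit ball have $r$-nets of size $e^{\epsilon_\sigma n}$, where $\epsilon_\sigma\to0$ as $\sigma\to0$. We always take nets inside the set in question.

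(a) Fix a unit $\mathbf w_0$. By (5), at least $p_0\eta n/2$ entries of $A\mathbf w_0$ have modulus at least $p_0$, except with probability $e^{-p_0\eta n/8}$. Take $R$ from Lemma 2 with tolerance $p_0\eta/4$, and put $r=p_0/R$. For small $\sigma$ a union bound covers an $r$-net. No kernel vector can then lie within $r$ of a net point.

(b) Take $R$ from Lemma 2 with parameters $\eta/2$ and $H+1$. Given $r$, the set in question has an $r$-net of size $(C/r)^Ke^n$ once $\epsilon$ is small. If a kernel vector is within $r$ of a net point $\mathbf w_0$, then all but $\eta n/2$ entries of $A\mathbf w_0$ have modulus at most $Rr$.

The coordinates of $\mathbf w_0$ above $Rr$ in modulus contribute at most $1/(Rr)$ to its $\ell_1$ norm. The others therefore have squared norm at least $\sigma^2/(2d)$. By (F3), each entry of $A\mathbf w_0$ has modulus at most $Rr$ with probability at most $C_\sigma Rr$. The union bound is $C'^{\,n}r^{\eta n/2}$, with $C'$ independent of $r$. Take $r$ small. ∎

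### 3.3 Lower tail: upper bound

Fix $\eta\in(0,1)$ and $H=|I_\xi|+10$. For $\omega=(\lambda,c)$ write $w_{(i)}=E\varphi_t(\lambda S_i-b)$.

***1) Reducing to finitely many values of $t$***

We claim that there are a finite set $\mathcal T\subset(-\infty,0)$ and $\zeta>0$ with the following property. For large $n$, every $\omega$ has some $t\in\mathcal T$ with

$$e^{-Mt}\prod_i(w_{(i)}+3\zeta)\le e^{n(I_\xi+\eta)}.\tag{6}$$

Choose $t_1<0$ with $\log3+(1-\alpha)dt_1<I_\xi$. We always have $w_u\le z^d$, and Anderson's inequality gives $w_0\le\varphi_t(\lambda B)$. Since $\varphi_t(\{0\})=z^d$, the choice $t=t_1$ works for all $\lambda\le\lambda_0$, if $\lambda_0$ and $\zeta$ are small.

For small $\zeta_0$ and $\zeta\le\zeta_0$, the choice $t_1$ also works whenever one of the following holds at $t_1$, because a fixed fraction of the factors is then small:

- $w_0\le\zeta_0$;
- $w_u\le\zeta_0$ for some $u\in\operatorname{supp}\varpi$, in the finite case of Assumption D;
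- $w_u\le\zeta_0$ for all $u$, in the atomless case.

For all remaining $\omega$ there is a common $\zeta_1>0$ such that, for all $t\le0$ and all relevant $u$,

$$w_0\ge\zeta_1,\qquad w_u\ge\zeta_1z^d.\tag{7}$$

To see the first bound, note that $w_0>\zeta_0$ at $t_1$ forces $P(|b|\le\lambda+C)\ge\zeta_0/2$. On this event $\lambda B-b$ contains a ball of radius $\lambda_0$ at bounded distance from the origin.

In the finite case the second bound follows from Jensen's inequality:
$$z^{-d}w_u\ge Ee^{-|b-\lambda u|^2/2}\ge\zeta_0^{1/(1-e^{2t_1})}.$$
In the atomless case, $\sup_uw_u\to0$ at $t_1$ as $|c|+\lambda\to\infty$. This follows from the absence of atoms if $\|c\|_\infty\to\infty$, from (F3) if $\|c\|_\infty$ is bounded and $|c|\to\infty$, and from Chebyshev's inequality if $|c|$ is bounded. So $|c|+\lambda$ is bounded on the remaining set. This gives (7), and it makes $\log w_u$ uniformly Lipschitz in $u$.

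By (7), the minimizers in (4) for the remaining $\omega$ lie in a fixed bounded interval. Round each down to a negative multiple of $\eta/(2d)$. This lowers $w_0$ and $w_u$, and raises $-\alpha dt$ by at most $\eta/2$. Assumption D lets us replace $\varpi$ by the empirical law, uniformly in $\omega$. Taking $\zeta$ small proves (6).

We decrease $\zeta$ further so that $(3\sqrt\zeta)^k\le e^{-Hn}$, and put $P_0=\lceil2/\zeta\rceil$. The remaining constants are chosen in the order $\epsilon,R,\delta,\Lambda$.

***2) Splitting a certificate***

Suppose $\ker A\cap\mathcal C=\{0\}$. Then $\operatorname{range}A^T$ meets the relative interior of $S$, since otherwise a separating hyperplane would give a nonzero vector of $\ker A\cap\mathcal C$. The vectors $\nu$ with $A^T\nu\in\operatorname{relint}S$ form a relatively open subset of an affine space of dimension at least $M-K$. For small $\delta$, one of them thus has more than $j=\lceil\delta n\rceil$ nonzero entries.

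Let $c$ hold its $j$ entries of largest modulus, let $\nu'$ hold the rest, and rescale so that $|\nu'|=1$. At the cost of a factor $\binom Mj\le e^{\eta n}$, we may assume that $c$ occupies the first $j$ rows. Let $Y_i$ be the first $j$ rows of $A_i$, and let $A'$ be the other rows of $A$. For some $\lambda>0$ we then have

$$A_i'^T\nu'\in D_i:=\lambda S_i-Y_i^Tc\quad\text{for all }i.\tag{8}$$

By Lemma 2 there is $R$ such that, outside an event of probability $e^{-Hn}$, at most $\epsilon n$ blocks have $|A_i'^T\nu'|>R$. We discard that event and take $\epsilon<\beta/3$.

***3) The case $\|\nu'\|_\infty>\Lambda/\sqrt n$***

Here every $|c_l|$ exceeds $\Lambda/\sqrt n$. For such $\omega$ and $i>n-k$ put
$$f_{\omega,i}=\zeta+\mathbf 1\{|Y_i^Tc-\lambda u_i|\le R\}.$$
By (F3), $Ef_{\omega,i}\le\zeta+CR/(\Lambda\sqrt\delta)\le2\zeta$ for large $\Lambda$. The indicators are given by quadratic inequalities in the $j+1$ variables $\omega$. By (F4), Lemma 4 applies with $\Pi\le e^{\eta n}$ if $\delta$ is small.

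By (8), at least $k/2$ of the indicators equal one. The product in Lemma 4 is then at least $(3\sqrt\zeta)^{-k}$. So this case has probability at most $e^{(\eta-H)n}$.

***4) The case $\|\nu'\|_\infty\le\Lambda/\sqrt n$***

Fix a finite $\epsilon$-net of $RB$. Let $\hat D_i$ be the convex hull of the net points within $\epsilon$ of $D_i$, and set $\varphi_t(\emptyset)=0$. Each $\hat D_i$ is determined by a bounded number of quadratic inequalities in $\omega$. Hence, for small $\delta$ and given the $Y_i$, the list $(\hat D_i)_i$ takes at most $e^{\eta n}$ values. For the same reason Lemma 4 applies, for each $t\in\mathcal T$ and with $\Pi\le e^{\eta n}$, to
$$f_{\omega,i}=\varphi_t(\hat D_i)+\zeta.$$
Since $\hat D_i\subset D_i+\epsilon B$, we have $\varphi_t(\hat D_i)\le\varphi_t(D_i)+\epsilon\sqrt a$. For small $\epsilon$ this gives

$$Ef_{\omega,i}+2/P_0\le w_{(i)}+3\zeta.\tag{9}$$

Define $\Delta$ from the $\hat D_i$, with $\mathcal V$ the set of unit vectors of sup-norm at most $\Lambda/\sqrt n$. By (8), $\Delta(A')\le2\epsilon$. Condition on the $Y_i$, fix one list, and apply Lemma 3. It remains to bound $P(\Delta(G)\le4\epsilon)$.

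On this event there is a set $T$ of at most $2\sqrt\epsilon\,n$ blocks outside which every distance is at most $2\sqrt\epsilon$. Apply Lemma 1(a) to $\prod_{i\notin T}\hat D_i$ with $t'=t-\eta/d$, and use
$$\sum_{|T|\le2\sqrt\epsilon n}\ \prod_{i\notin T}\varphi_t(\hat D_i)\le\zeta^{-2\sqrt\epsilon n}\prod_if_{\omega,i}.$$
Take $\epsilon$ small, and take the $t$ assigned to $\omega$ by (6). With (9) we get
$$P(\Delta(G)\le4\epsilon)\le e^{2\eta n-Mt}\prod_if_{\omega,i}\le e^{n(I_\xi+3\eta)}\prod_i\frac{f_{\omega,i}}{Ef_{\omega,i}+2/P_0}.$$
Now sum over the lists and over $t\in\mathcal T$, average over the $Y_i$ by Lemma 4, and restore the factor $\binom Mj$. The result is

$$\limsup\tfrac1n\log P_{cor}\le I_\xi+6\eta.\tag{10}$$

### 3.4 Lower tail: lower bound

Assume $\alpha<\alpha_w$, and fix $j$, $c\in\mathbb R^j$ and $\lambda>0$. By continuity in $\lambda$, it suffices to treat the case $P(|b|=\lambda)=0$.

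Let $\eta>0$ satisfy $\alpha':=\alpha-3\eta>\beta$. Define $S_i'$, $S'$, $w'_{(i)}$ and $F'$ by replacing $B$ with $(1-\eta)B$ and $\alpha$ with $\alpha'$. Then $\min_tF'\to\min_tF$ as $\eta\to0$.

***1) Choosing the scale***

Consider the continuous function $r\mapsto\min_{t\le0}F'(t,r\lambda,rc)$ on $[1,\infty)$. It tends to $-\infty$, because for fixed $t<0$
$$w_u\le Ee^{-(1-z^2)r^2(|b|-\lambda)^2/2}\to0.$$
So it attains a maximum $I'\ge\min_tF'(t,\lambda,c)$. Rescale $(\lambda,c)$ so that the maximum is at $r=1$, and write $F'(t,r)$ for short.

Take $r_p\downarrow1$ with minimizers $t_p\to t_0$. Then $t_0$ is a minimizer at $r=1$, and $F'(t_p,r_p)\le I'\le F'(t_p,1)$. Jensen's inequality in $b$, together with (2), gives $\partial_tF'(0,1)\ge d(\alpha_w-\alpha')>0$. Therefore

$$t_0<0,\qquad F'(t_0,1)=I',\qquad\partial_tF'(t_0,1)=0,\qquad\partial_rF'(t_0,1)\le0.\tag{11}$$

Put $H=|I'|+10$. Divide the rows of $A$ into the first $j$, a matrix $A'$ of $m=\lfloor(\alpha-2\eta)N\rfloor$ rows, and at least $\eta n$ spare rows.

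***2) Tilting the exceptional rows***

Let $Y_i$ be the first $j$ rows of $A_i$. Put $D_i=\lambda S_i'-Y_i^Tc$ and $D=\prod_iD_i$. Let $Q$ be the law of $(Y_i)$ with density $\prod_i\varphi_{t_0}(D_i)/w'_{(i)}$ relative to the original one, the $w'_{(i)}$ being taken at $t_0$.

Under $Q$, the derivatives $\partial_t\ell_D$ and $\partial_r\ell_D$ at $(t_0,1)$ are sums of $n$ independent terms. These terms have bounded second moments, by the expressions at the end of the proof of Lemma 1(c). Their means are the corresponding derivatives of $\log w'_{(i)}$. By (11) there is thus an event $\mathcal G$ with $Q(\mathcal G)\ge1/2$ on which
$$\partial_t\ell_D(t_0,1)=\alpha'N+o(n),\qquad\partial_r\ell_D(t_0,1)\le o(n),\qquad\max_{y\in D}|y|\le C\sqrt n.$$
On $\mathcal G$, Lemma 1(c) gives for all $t\le0$
$$\ell_D(t,1)\ge\ell_D(t_0,1)+\alpha'N(t-t_0)-o(n)(1+|t|).$$
The term $o(n)|t|$ is absorbed by $m-1-\alpha'N\ge\eta n/2$. So Lemma 1(b) shows that $G^T\nu\in D$ is solvable with conditional probability at least $\varphi_{t_0}(D)e^{-\alpha'Nt_0-o(n)}$. Averaging under the original law gives

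$$P(\mathcal G,\ \exists\nu:G^T\nu\in D)\ge Q(\mathcal G)\,e^{-\alpha'Nt_0-o(n)}\prod_iw'_{(i)}\ge e^{nI'-o(n)}.\tag{12}$$

***3) Returning to the original entries***

Since $m\le\alpha N$ with $\alpha<1$, the least singular value of $G$ exceeds $\sqrt n/C_H$ except with probability $e^{-Hn}$ [5]. The shortest solution $\nu$ in (12) then has bounded norm. By rotation invariance its direction is uniform, unless $\nu=0$. For large $\Lambda$ it therefore lies in $\mathcal V=[-\Lambda/\sqrt n,\Lambda/\sqrt n]^m$ with conditional probability at least $e^{-\eta n}$.

Apply Lemma 3 conditionally on the $Y_i$. For every $\epsilon\in(0,1)$ it gives
$$P(\Delta(A')\le\epsilon^2)\ge e^{n(I'-\eta)-o(n)}.$$
For small $\epsilon$ there are at most $e^{\eta n}$ sets of at most $\epsilon n$ blocks. So for one such deterministic set $T$, the event
$$\exists\nu\in\mathcal V:\quad\operatorname{dist}(Y_i^Tc+A_i'^T\nu,\lambda S_i')\le\epsilon\quad\text{for all }i\notin T$$
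has probability at least $e^{n(I'-2\eta)-o(n)}$.

This event, and a measurable choice of $\nu$, depend only on the column blocks outside $T$. Given those blocks, each block in $T$ has expected squared distance at most $d|c|^2+d^2\Lambda^2+\lambda^2$. By Markov's inequality, with probability at least $e^{n(I'-3\eta)}$,

$$\text{the span of the first }j+m\text{ rows comes within }C\sqrt{\epsilon n}\text{ of }\lambda S'.\tag{13}$$

The constant $C$ does not depend on $\epsilon$.

***4) From an approximate certificate to success***

Assume (13), and let $\mathbf w\in\mathcal C\cap\ker A$ be a unit vector. Every $s\in S'$ satisfies $s^T\mathbf w\le-\eta\sum_{i\le n-k}|W_i|$, while $\mathbf w$ is orthogonal to the rows of $A$. Hence
$$\|\mathbf w_{\rm off}\|_1\le C\sqrt{d\epsilon n}/(\lambda\eta).$$
Choose $\sigma$ by Lemma 5(a) for the spare rows. Then choose $\epsilon$ small enough for Lemma 5(b) to apply to $A'$. Together the two conclusions exclude $\mathbf w$. The spare rows are independent of the others, so

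$$P_{cor}\ge(1-o(1))\big(e^{n(I'-3\eta)}-e^{-Hn}\big).\tag{14}$$

The two bounds give our main result.

**Theorem 2** (Exact lower tail; general entries). *Let $A$ have i.i.d. entries distributed as $\xi$, with $E\xi=0$ and $E\xi^2=1$. Let $d\ge1$ and $0<\beta<\alpha<\alpha_w$, and let Assumption D hold. Then*
$$\lim_{n\to\infty}\frac{\log P_{cor}}n=I_\xi=\sup_{j,\ c\in\mathbb R^j,\ \lambda>0}\ \min_{t\le0}\Big((1-\beta)\log w_0+\beta\int\log w_u\,d\varpi(u)-\alpha dt\Big).$$

*Proof.* Let $\eta\to0$ in (10) and (14). In the latter, take the supremum over the initial choice of $(\lambda,c)$. ∎

### 3.5 Comparison with the Gaussian exponent

We use step 1 of Section 4.2, which is independent of the present section. It shows that for $\alpha<\alpha_w$ the minimizer $t_*$ in (3) is negative, and that $F(t,\lambda,0)$ is stationary at a point $(t_*,\lambda_*)$ where it equals $I_G$. It also shows that $t_*\to0$ and $I_G\to0$ as $\alpha\uparrow\alpha_w$.

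***1) A lower bound for every law***

Apply Lemma 1(c) to $\lambda_*B$ and to $\{\lambda_*u\}$, and add the results with weights $1-\beta$ and $\beta$. By stationarity, $t_*$ minimizes $F(\cdot,\lambda_*,0)$. Hence $I_\xi\ge I_G$.

***2) Equality near the transition***

Let $Y=\sum_lc_l\xi_l$ and $v=\min(|c|^2,1)$. By (5), $Ee^{-Y^2/2}\le1-v/C$. For $|\theta|\le1$, the function $(e^{\theta y}-1)e^{-y^2/2}$ vanishes at zero, and both it and its second derivative are $O(|\theta|)$. Since $EY=0$, its mean at $Y$ is $O(|\theta|v)$. So there is $\theta_0>0$ with $Ee^{\theta Y-Y^2/2}\le1$ for all $c$ and all $|\theta|\le\theta_0$.

Apply this to each coordinate of $\sqrt{1-z^2}\,b$, and apply Anderson's inequality to $w_0$. We obtain
$$F(t,\lambda,c)\le F(t,\lambda,0)\quad\text{whenever }(1-z^2)\lambda^2\le\theta_0^2.$$
If $t_*$ satisfies this condition, then $\min_tF\le F(t_*,\lambda,0)\le I_G$. Otherwise some $t\in(t_*,0)$ satisfies it with equality, and there $F\le d|t_*|-\beta\theta_0^2/2$. This is below $I_G$ when $\alpha$ is close to $\alpha_w$.

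***3) Strict inequality for $\pm1$ entries***

Let $d\ge2$, let $\xi$ be uniform on $\{\pm1\}$, and let all $u_i=(1,\dots,1)/\sqrt d$. Take $j=1$, $c=r$ and $\lambda=r\sqrt d+s$. Then $w_u\ge2^{-d}z^de^{-s^2/2}$. Also $w_0\ge P(|g+b|\le\lambda)$, which tends to the normal distribution function $\Phi(s)$ as $r\to\infty$. Therefore

$$I_\xi\ge-\beta(d\log2+s^2/2)+(1-\beta)\log\Phi(s).\tag{15}$$

In (3), fix $t<0$, let $\alpha\downarrow\beta$, and then let $t\to-\infty$. The functions $\ell(t,\cdot)-d\beta t$ decrease in this limit and have compact superlevel sets, so their maxima converge. Thus

$$\limsup_{\alpha\downarrow\beta}I_G\le\max_\lambda\big(-\beta\lambda^2/2+(1-\beta)\log P(|g|\le\lambda)\big).\tag{16}$$

The maximizer $\lambda$ in (16) tends to infinity as $\beta\to0$. Take $s=\sqrt{\lambda^2-2d\log2}$ in (15). Then $1-\Phi(s)$ has order $\lambda^{-1}e^{-\lambda^2/2}$, while $P(|g|>\lambda)$ has the larger order $\lambda^{d-2}e^{-\lambda^2/2}$. So the right side of (15) exceeds that of (16) for small $\beta$.

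**Theorem 3** (Universality and its failure). *In the setting of Theorem 2:*

1. *$I_\xi\ge I_G$.*
2. *There is $\alpha_u<\alpha_w$, depending only on $d$, $\beta$ and the law of $\xi$, such that $I_\xi=I_G$ for $\alpha_u<\alpha<\alpha_w$.*
3. *Let $d\ge2$, let the entries be uniform on $\{\pm1\}$, and let all directions be $(1,\dots,1)/\sqrt d$. For every sufficiently small $\beta$, one has $I_\xi>I_G$ for all $\alpha$ close enough to $\beta$.*

*Proof.* These are the three steps above. ∎

The gap can be large. Keep these directions, and let $\xi$ have an atom of mass $1-p$ at $x_0>0$. Take $c=r$, $\lambda=rx_0\sqrt d$ and $r\to\infty$. Then $w_u\ge(1-p)^dz^d$ and $w_0\ge(1-p)^d\big(\frac{1+z}2-o(1)\big)$, uniformly in $z$. Since $\frac{1+z}2\ge\sqrt z$,
$$I_\xi\ge d\log(1-p)\quad\text{whenever }(\alpha-\beta)d\ge(1-\beta)/2.$$
For $d=10$, $\beta=1/3$, $\alpha=0.39$ and $p=0.01$, this gives $I_\xi\ge-0.101$. The Gaussian bound tabulated in [21, Table 4] is $-0.8549$.

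## 4 Finite dimensions

From now on $A$ is standard Gaussian and the directions are arbitrary. In [21] the intrinsic volumes of $\mathcal C$ were estimated by numerical regression on the Steiner formula. We compute them exactly. For $d=1$ the computation amounts to the angle formulas used in [7, 20].

### 4.1 High-dimensional geometry

We apply (F1) to the cone generated by $S$. For standard normal $h$,
$$\operatorname{dist}^2(h,\lambda S)=\chi^2_{K-1}+(\gamma+\sqrt k\lambda)^2+\sum_{i\le n-k}U_i^2,\qquad U_i=(R_i-\lambda)_+.$$
Here $\gamma$ is standard normal, the $R_i$ have the $\chi_d$ law, and all these variables are independent.

The minimum over $\lambda\ge0$ is at zero exactly when $h\in\mathcal C$. This event contributes $v_Nz^N$ to $\sum_jv_jz^j$. Otherwise the minimizer solves $\gamma=T/\sqrt k-\sqrt k\lambda$, where $T=\sum_iU_i$. Change variables from $\gamma$ to $\lambda$. The Jacobian is $(k+N_\lambda)/\sqrt k$, with $N_\lambda=\#\{i:R_i>\lambda\}$. We obtain
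$$\sum_{j<N}v_jz^j=\frac{z^{K-1}}{\sqrt{2\pi k}}\int_0^\infty E\Big[(k+N_\lambda)\exp\Big(-\frac{k\lambda^2}2+\lambda T-\frac{T^2}{2kz^2}-\frac a2\sum_iU_i^2\Big)\Big]d\lambda.$$
For any real $\mu_0$ and $\mu=\mu_0+\mathrm iy$,
$$e^{-T^2/(2kz^2)}=\sqrt{\frac k{2\pi}}\int_{\mathbb R}e^{k\mu^2/2-\mu T/z}\,dy.$$
The expectation now factorizes. Put $q_0=P(R_1\le\lambda)$. The substitution $U_1=zr$ shows that one block contributes

$$q(z,\lambda,\mu)=Ee^{(\lambda-\mu/z)U_1-aU_1^2/2}=q_0+\frac{e^{-\lambda^2/2}}{2^{d/2-1}\Gamma(d/2)}\int_0^\infty z(\lambda+zr)^{d-1}e^{-r^2/2-\mu r}dr.\tag{17}$$

This is a polynomial of degree $d$ in $z$. Consequently

$$\sum_{j<N}v_jz^j=\frac{z^{K-1}}{2\pi}\int_0^\infty\!\!\int_{\mathbb R}e^{k(\mu^2-\lambda^2)/2}\,q^{n-k-1}\big(nq-(n-k)q_0\big)\,dy\,d\lambda.\tag{18}$$

Both sides are polynomials, so (18) holds for complex $z$. The value $\mu_0$ may depend on $\lambda$.

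**Theorem 4** (Exact probability). *Let $A$ be standard Gaussian, $d\ge1$, $1\le k<n$ and $K\le M<N$. Let $q=q(z,\lambda,\mathrm iy)$, and let $[z^p]$ denote the coefficient of $z^p$. Then*
$$P_{cor}=\frac1\pi\int_0^\infty\!\!\int_{\mathbb R}e^{-k(\lambda^2+y^2)/2}\,[z^{M-K}]\,\frac{q^{n-k-1}\big(nq-(n-k)q_0\big)}{1-z^2}\,dy\,d\lambda.$$

*Proof.* Insert (18), with $\mu_0=0$, into $P_{cor}=2(v_{M-1}+v_{M-3}+\cdots)$. ∎

### 4.2 Upper and lower tails with prefactors

Set
$$\Psi(t,\lambda,\mu)=d\beta t+\tfrac\beta2(\mu^2-\lambda^2)+(1-\beta)\log q,\qquad\kappa=1-(1-\beta)q_0/q.$$

***1) Locating the saddle point***

Take all variables real. Differentiating the first expression in (17) gives

$$\Psi_\lambda+\Psi_\mu/z=(\mu/z-\lambda)\kappa.\tag{19}$$

Since $\Psi_{\mu\mu}\ge\beta$, there is a unique minimizer $\mu_0(t,\lambda)$ in $\mu$. It is positive, because $\Psi_\mu<0$ at $\mu=0$. Let $\psi(t,\lambda)$ be the minimum. Then $\psi_\lambda=(\mu_0/z-\lambda)\kappa$ is positive at $\lambda=0$, and $\psi\le\Psi(t,\lambda,0)\le C-\beta\lambda^2/2$.

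At a critical point of $\psi(t,\cdot)$ we have $\mu_0=z\lambda$. There put

$$\rho=\Psi_{\mu\mu}/\kappa,\qquad\Omega=1-\rho+\rho z^2.\tag{20}$$

Give $R_1$ the density proportional to $R_1^{d-1}e^{-R_1^2/2-aU_1^2/2}$. Under this law,
$$\Psi_{\mu\mu}=\beta+(1-\beta)\operatorname{Var}(U_1)/z^2,\qquad\kappa=\beta+(1-\beta)P(R_1>\lambda).$$
The potential of this density is strictly convex, with second derivative at least $z^{-2}$ on $(\lambda,\infty)$. The Brascamp–Lieb inequality gives $\operatorname{Var}(U_1)\le z^2P(R_1>\lambda)$. So $0<\rho\le1$ and $\Omega>0$.

Differentiating (19) gives $\Psi_{\lambda\mu}=\kappa(1-\rho)/z$ and $\Psi_{\lambda\lambda}=-\kappa-\Psi_{\lambda\mu}/z$. Hence

$$\Psi_{\mu\mu}\psi_{\lambda\lambda}=\Psi_{\mu\mu}\Psi_{\lambda\lambda}-\Psi_{\lambda\mu}^2=-\kappa^2\Omega/z^2<0.\tag{21}$$

Every critical point is thus a nondegenerate maximum. So there is exactly one, $\lambda_t$, and it is smooth in $(t,\beta)$.

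Next, $\ell(t,\lambda)=\Psi(t,\lambda,z\lambda)$. By (19) its $\lambda$-derivative is $(z-1/z)\Psi_\mu(t,\lambda,z\lambda)$, which has the sign of $t(\lambda-\lambda_t)$. Therefore $L(t)=\psi(t,\lambda_t)$. At $t=0$ the equation $\Psi_\mu=0$ is the optimality condition in (2), so $L'(0)=d\alpha_w$.

For $\lambda>0$, (17) exhibits $q$, as a function of $(t,\mu)$, as the Laplace transform of a positive measure not carried by a line. So the Hessian of $\Psi$ in $(t,\mu)$ is positive definite, and $L''=\psi_{tt}-\psi_{t\lambda}^2/\psi_{\lambda\lambda}>0$.

For $t\ge0$, the bounds $\psi(t,0)\le L(t)\le\ell(t,0)$ give $L(t)=dt+O(1)$. For $t\le0$, the bounds $\ell(t,1)\le L(t)\le d\beta t$ give $L(t)=d\beta t+O(1)$. Hence $L'(t)=\alpha d$ has a unique root. It is the minimizer in (3), it depends smoothly on $(\alpha,\beta)$, and it has the sign of $\alpha-\alpha_w$.

***2) Extracting the coefficients***

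Now let $\alpha=M/N$ and $\beta=k/n$ exactly, and let $t\ne0$ be this root. Put $\tau=t+\mathrm is$, and use $\mu_0=\mu_0(t,\lambda)$ in (18). Expanding $1/\sinh\tau$ as a geometric series and using (F1) shows that

$$\frac{n\operatorname{sign}t}{4\pi^2}\int_0^\infty\!\!\int_{\mathbb R}\int_{-\pi}^\pi\frac{\kappa\,e^{n\Theta}}{e^\tau\sinh\tau}\,ds\,dy\,d\lambda,\qquad\Theta=\Psi(\tau,\lambda,\mu_0+\mathrm iy)-\alpha d\tau,\tag{22}$$

equals $P_{cor}$ if $t<0$. If $t>0$, it equals $P_{err}$ up to an error of at most $2v_N$. This error is negligible, because $v_Nz^N\le\varphi_t(\lambda_tS)=e^{nL(t)}$ gives $v_N\le e^{nI_G-(N-M)t}$. At zeros of $q$ the integrand is read as in (18).

By (17), $|q(e^\tau,\lambda,\mu_0+\mathrm iy)|\le q(z,\lambda,\mu_0)$. The inequality is strict for $y=0$, $\lambda>0$ and $0<|s|\le\pi$, since the coefficients of $1$ and $z$ are then positive. Also
$$|\kappa e^{n\Theta}|\le2\exp\big(n(\psi(t,\lambda)-\alpha dt-\beta y^2/2)\big)\left|\frac{q(e^\tau,\lambda,\mu_0+\mathrm iy)}{q(z,\lambda,\mu_0)}\right|^{n-k-1}.$$
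So the complement of any neighborhood of $(s,y,\lambda)=(0,0,\lambda_t)$ contributes exponentially less than $e^{nI_G}$.

At that point $\Theta=I_G$ and $\nabla\Theta=0$. The $(s,y)$ block and the $\lambda$ entry of $-\nabla^2\Theta$ are real and positive definite, and the mixed entries are purely imaginary. By (21),
$$\det(-\nabla^2\Theta)=-\det\nabla^2\Psi=L''(t)\,\kappa^2\Omega/z^2.$$
The determinant stays positive as the mixed entries are scaled to zero, so its positive square root is the correct branch. Laplace's method with a complex phase [12, Theorem 7.7.5] now evaluates the triple integral. It equals the integrand at the saddle point times $(2\pi/n)^{3/2}\det(-\nabla^2\Theta)^{-1/2}(1+O(1/n))$. All estimates are locally uniform in $(\alpha,\beta)$.

**Theorem 5** (Both Gaussian tails). *Let $A$ be standard Gaussian and let $d\ge1$ be fixed. Let $(\alpha,\beta)=(M/N,k/n)$ stay in a compact subset of $\{0<\beta<\alpha<1,\ \alpha\ne\alpha_w\}$. Let $t$ solve $L'(t)=\alpha d$, and let $\Omega$ be given by (20). Then*
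$$\frac{e^{nI_G}}{\sinh|t|\,\sqrt{2\pi n\,L''(t)\,\Omega}}\,\big(1+O(1/n)\big)=\begin{cases}P_{err},&\alpha>\alpha_w,\\P_{cor},&\alpha<\alpha_w.\end{cases}$$

*Proof.* Substitute the determinant into the evaluation of (22). ∎

***3) Matching the variables of [21]***

The bounds in [21] are optimizations over $c_3,\gamma,\lambda$. Substitute $c_3/(2\gamma)=|1-z^{-2}|$, with $t>0$ in the upper tail and $t<0$ in the lower tail. Put $x=\alpha d$ and $\sigma=c_3\operatorname{sign}t$. Both objectives become
$$\ell(t,\lambda)+\frac{\sigma^2}{2(z^2-1)}+\max_{r>0}\Big(-\sigma r-\frac{r^2-x}2+x\log\frac r{\sqrt x}\Big).$$
At $\sigma=2\sqrt x\sinh t$ this equals $\ell(t,\lambda)-xt$. For $t>0$ that value of $\sigma$ is the minimizer, which gives (3).

In the lower tail, [21] maximizes over $(\lambda,\gamma)$ and then minimizes over $c_3$. For each $c_3>0$, choosing $t$ by the same relation shows that the maximum is at least $I_G$. For $c_3=2\sqrt x\sinh|t_*|$ the saddle point of step 1 is stationary, and the objective is concave in $(\lambda,\gamma)$ by Prékopa's theorem. So there the maximum equals $I_G$.

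## 5 Conclusion

Below the phase transition, the exponent of the probability of success of $\ell_2/\ell_1$-optimization is given by (4) for every centered i.i.d. ensemble of finite variance, under Assumption D. Gaussian matrices have the smallest exponent. Every such ensemble matches them near the transition, but farther away a few atypical rows can make success exponentially more likely. For Gaussian matrices, Theorems 4 and 5 replace the estimates of [21] by an exact probability and by sharp asymptotics in both tails.

We have not treated the upper tail for non-Gaussian entries. For entries with atoms, Theorem 2 requires finitely many block directions. When $d\ge2$ and the entries have no density, it concerns the null-space condition, which can be stronger than uniqueness in (1).
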